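# Complete Expansions of the Finite-Sample Nearest Neighbor Risk for Smooth Power Tails in ℝ^d and Exponential Tails on a Half-Line

Claude

*Autonomous unpublished manuscript*

**Abstract:** We evaluate the risk $R_m$ of the $k$ nearest neighbor rule, with $k$ fixed, for distributions with unbounded support and positive mixture density. A complete asymptotic expansion is proved for smooth class densities with smooth power tails in $\mathbb R^d$, and for piecewise smooth densities with smooth power or exponential tails on a half-line. The tails contribute fractional powers and logarithms. For $k=1$ and two classes on a half-line, we also find the leading term under von Mises conditions, provided that the posterior probability does not tend to $1/2$ at infinity. For two exponential classes, or two Pareto classes of common scale, whose exponents have ratio $r>1$, the difference $R_m-R_\infty$ has exact order $m^{-r}$ if $r<2$ and $m^{-2}\log m$ if $r=2$, and is $O(m^{-2})$ if $r>2$. The leading constants are explicit.

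**Keywords:** Nearest neighbor classification, finite-sample risk, unbounded support, asymptotic expansion, regular variation, Pareto distribution, exponential distribution.

## 1 Introduction

Cover and Hart [1] identified the limit $R_\infty$ of the risk $R_m$ of the nearest neighbor rule based on $m$ observations. For smooth densities bounded away from zero on their support, Cover [2] obtained $R_m=R_\infty+O(m^{-2})$ on the line, and Fukunaga and Hummels [3] studied the term of order $m^{-2/d}$ in $\mathbb R^d$. Psaltis, Snapp and Venkatesh [4] and Snapp and Venkatesh [5] derived complete expansions in powers of $m^{-1/d}$, again for a mixture density bounded away from zero. Viel, Truquet and Yamane [6] analyzed the bias of related matching estimators on compact supports.

For unbounded supports, Kulkarni and Posner [7] and Rizk [8] bounded the risk through nearest neighbor distances. Gadat, Klein and Marteau [9], Döring, Györfi and Walk [10], and Cannings, Berrett and Samworth [11] studied the excess over the Bayes risk as $k\to\infty$. The last paper shows that the tails can dominate this excess, as Hall and Kang [12] had found for kernel classifiers.

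The closest work is that of Rizk [13], which continues [14]. For $k=1$, two classes and analytic densities on a half-line, Theorems 3.1.2 and 3.2.1 of [13] bound the risk from above by integrating a Laplace expansion of the conditional risk up to a cut-off. That expansion is derived at each fixed point, whereas the cut-off grows with $m$. The bound also contains the term $\int f(x)e^{-(m+1)F(2x-\beta)}dx$, which is asymptotic to $1/(2m)$ when the classes share the endpoint $\beta$ and $f(\beta)>0$. The true rate is thus left open, even for the Pareto and exponential examples treated there.

Under regularity conditions on the tails, which [13] does not impose, we replace this bound by asymptotic equalities. To our knowledge, Theorem 3.1.3 below is the first complete expansion of the risk for unbounded supports.

## 2 The finite sample risk

Let $(X,\theta),(X_1,\theta_1),\dots,(X_m,\theta_m)$ be i.i.d., with $X\in\mathbb R^d$ and $\theta\in\{1,\dots,C\}$. Class $i$ has prior probability $p_i>0$ and density $f_i$. Put
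$$g_i=p_if_i,\qquad f=\sum_i g_i,\qquad \eta=(g_1,\dots,g_C)/f .$$
The support $S$ is $[\beta,\infty)$ or $\mathbb R^d$. We assume that $f>0$ on $S$ and that the $g_i$ are continuous almost everywhere. The rule takes a plurality vote among the $k$ Euclidean nearest neighbors of $X$. Tied votes are settled uniformly at random or by the smallest class index. Its error probability is $R_m$.

For $x\in S$ and $0<v<1$, let $B=B_v(x)$ be the ball centered at $x$ with probability $v$, and define the vectors
$$\eta^B_i=\frac{\int_Bg_i}{\int_Bf},\qquad \eta^\partial_i=\frac{\int_{\partial B}g_i}{\int_{\partial B}f}.$$
When $d=1$, an integral over $\partial B$ is a sum over the two endpoints.

We use the standard conditioning on the probability $V$ of the ball that reaches the $k$th neighbor, compare [3], [5]. The variable $V$ has the $\mathrm{Beta}(k,m-k+1)$ distribution and is independent of $X$. Given $X=x$ and $V=v$, the labels involved are independent. The test label has law $\eta(x)$, the label of the $k$th neighbor has law $\eta^\partial$, and the other $k-1$ labels, in random order, have law $\eta^B$. The conditional error probability is therefore a fixed polynomial $\Lambda(\eta,\eta^B,\eta^\partial)$, and
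$$R_m=E\,\Phi(V),\qquad \Phi(v)=\int_S f(x)\,\Lambda(\eta,\eta^B,\eta^\partial)\,dx. \tag{1}$$
We have $0\le\Phi\le1$ and $\Phi(0+)=\int_Sf\,\Lambda(\eta,\eta,\eta)=R_\infty$. Moreover,
$$E\,V^s=\frac{\Gamma(k+s)\,\Gamma(m+1)}{\Gamma(k)\,\Gamma(m+1+s)}. \tag{2}$$

In Subsection 3.1 we expand $\Phi$ by rescaling the tail, without truncating it. In Subsection 3.2 we compute the leading term on a half-line for a wider class of tails.

## 3 Methods

### 3.1 Supports $S=[\beta,\infty)$ and $S=\mathbb R^d$: the complete expansion

Fix positive numbers $\kappa_1,\dots,\kappa_n$ and write $t^{\boldsymbol\kappa}=(t^{\kappa_1},\dots,t^{\kappa_n})$. Let $\Omega$ be the unit sphere if $S=\mathbb R^d$, and a single point if $S$ is a half-line. Let $A_i$ be $C^\infty$ functions near $\{0\}\times\Omega\subset\mathbb R^n\times\Omega$, whose sum $A$ is positive on $\{0\}\times\Omega$. We speak of *smooth power tails* or *smooth exponential tails* if, for all large $|x|$ in $S$,

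**(P)** $\ g_i(x)=|x|^{-d-\alpha}A_i\big((|x|^{-\alpha})^{\boldsymbol\kappa},\,x/|x|\big)$ with $\alpha>0$, or

**(E)** $\ g_i(x)=e^{-\lambda x}A_i\big((e^{-\lambda x})^{\boldsymbol\kappa}\big)$ with $\lambda>0$,

respectively. Individual $A_i$ may vanish at $0$, so the classes may decay at different rates. We consider two settings.

**(I)** $S=[\beta,\infty)$, and (P) or (E) holds. There are points $\beta=\beta_0<\dots<\beta_l$ such that, on each interval into which they divide $S$, the $g_i$ extend to $C^\infty$ functions with positive sum on the closed interval.

**(II)** $S=\mathbb R^d$, the $g_i$ are $C^\infty$, $f>0$, and (P) holds.

With $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$, put $G=\{\nu_1\kappa_1+\dots+\nu_n\kappa_n:\nu_j\in\mathbb N_0\}$ and
$$\mathcal E=\Big(\tfrac2d\mathbb N\cup(1+G)\Big)+\mathbb N_0,\qquad \mathcal L=\Big(\tfrac2d\mathbb N\cap(1+G)\Big)+\mathbb N_0 .$$
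Each of these sets has finitely many elements below any bound.

**Lemma 3.1.1** *Let the real functions $g_i(y;p)$ be $C^\infty$ near $\{0\}\times P$, where $P$ is a compact set of parameters, and let $\sum_ig_i(0;p)>0$ on $P$. For some $c>0$, the vectors $\eta^B,\eta^\partial$ of the small ball centered at $0$ with mass $t\in[0,c]$ are $C^\infty$ functions of $(p,t^{2/d})$.*

**Proof:** The means of $g_i$ over the ball and the sphere of radius $\rho$ are smooth even functions of $\rho$. Such a function $M$ is smooth in $(\rho^2,p)$, as in Whitney [15]. Indeed,
$$(2\rho)^{-1}\partial_\rho M=\tfrac12\int_0^1(\partial_\rho^2M)(a\rho,p)\,da$$
is again smooth and even, and this step can be repeated. Hence $\eta^B$ and $\eta^\partial$ are smooth in $(\rho^2,p)$. Also $t^{2/d}$ equals $\rho^2$ times a positive smooth function of $(\rho^2,p)$. By the inverse function theorem, $\rho^2$ is smooth in $(p,t^{2/d})$. ∎

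The next lemma is an elementary form of the singular asymptotics lemma of Brüning and Seeley [16].

**Lemma 3.1.2** *Let $H$ be $C^\infty$ on $[0,1]^{n+1}$ and let $\sigma>0$. As $v\to0$, the integral*
$$I(v)=\int_v^1H\big(u^{\boldsymbol\kappa},(v/u)^\sigma\big)\,du$$
*has a complete expansion in the functions $v^{j\sigma}$ $(j\in\mathbb N_0)$, $v^{1+\gamma}$ $(\gamma\in G)$, and $v^{j\sigma}\log(1/v)$ $(j\sigma\in1+G)$. The coefficient of $v^{j\sigma}\log(1/v)$ is that of $u^{j\sigma-1}y^j$ in the Taylor series of $H(u^{\boldsymbol\kappa},y)$.*

**Proof:** Take any integer $J$ with $J\sigma>1$, and write $H(z,y)=\sum_{j<J}H_j(z)y^j+y^JH_J(z,y)$ with smooth $H_j$. Taylor's formula in $z$ gives
$$H_j(u^{\boldsymbol\kappa})=\sum_\gamma h_{j\gamma}u^\gamma+r_j(u),\qquad H_J(u^{\boldsymbol\kappa},y)=\sum_\gamma h_\gamma(y)u^\gamma+O(u^{J\sigma-1}).$$
Here the sums run over $\gamma\in G$ with $1+\gamma<J\sigma$, the $h_\gamma$ are bounded, and $r_j(u)=O(u^{J\sigma-1})$. We integrate the four kinds of terms.

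First, $v^{j\sigma}\int_v^1u^{\gamma-j\sigma}du$ equals $(v^{j\sigma}-v^{1+\gamma})/(1+\gamma-j\sigma)$, or $v^{j\sigma}\log(1/v)$ when $j\sigma=1+\gamma$.

Second, $v^{j\sigma}\int_v^1r_j(u)u^{-j\sigma}du=\text{const}\cdot v^{j\sigma}+O(v^{J\sigma})$, since the integral converges at $0$.

Third, the substitution $t=v/u$ turns the term containing $h_\gamma$ into
$$v^{1+\gamma}\int_v^1t^{J\sigma-\gamma-2}h_\gamma(t^\sigma)\,dt=\text{const}\cdot v^{1+\gamma}+O(v^{J\sigma}).$$

Finally, the last remainder contributes $O(v^{J\sigma}\log(1/v))$. Since $J$ can be arbitrarily large, the lemma follows. ∎

**Theorem 3.1.3** *Fix $k$ and $C$, and assume (I) or (II). There are constants $c_s,c_s'$ such that, for every $N>0$,*
$$R_m=R_\infty+\sum_{s\in\mathcal E,\ s\le N}\frac{c_s}{m^s}+\sum_{s\in\mathcal L,\ s\le N}\frac{c_s'\log m}{m^s}+o(m^{-N}). \tag{3}$$

**Proof:** We divide the integral $\Phi(v)$ into a near tail, a far tail and a central part.

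*Step 1: Scaling.* Under (P), put $u(x)=|x|^{-\alpha}$, $w(x)=|x|^{-d-\alpha}$ and $T_tx=t^{-1/\alpha}x$. These are defined for $x\neq0$ in (II), and for $x>0$ in (I). Under (E), put $u(x)=w(x)=e^{-\lambda x}$ and $T_tx=x-\lambda^{-1}\log t$ on $\mathbb R$.

In both cases $T_t$ maps balls to balls and multiplies both $u$ and the measure $w\,dx$ by $t$. Identify $\Omega$ with $\{u=1\}$. Then $x=T_{u(x)}\omega(x)$ for a unique $\omega(x)\in\Omega$, and $w\,dx=a_0\,du\,d\omega$, where $a_0=1/\alpha$ or $1/\lambda$. For small $z\in\mathbb R^n$ define
$$g_i^z(y)=w(y)\,A_i\big(z_1u(y)^{\kappa_1},\dots,z_nu(y)^{\kappa_n},\omega(y)\big),\qquad f^z=\sum_ig_i^z.$$
In the region where (P) or (E) holds, the substitution $x=T_ty$ gives
$$g_i(x)\,dx=t\,g_i^z(y)\,dy,\qquad z=t^{\boldsymbol\kappa}. \tag{4}$$
Inside this region, $B_v(T_ty)$ is therefore the image of the ball about $y$ of $f^z$-mass $v/t$, and the two balls have the same $\eta,\eta^B,\eta^\partial$.

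*Step 2: The near tail.* Apply Lemma 3.1.1 to $g_i^z$ at the centers $\omega\in\Omega$, with parameter $(z,\omega)$. Take $c$ so small that the balls obtained lie in $\{u\le2\}$, and then fix a sufficiently small $u_0>0$. By (4) with $t=u(x)$, the set $\{v/c\le u(x)\le u_0\}$ contributes
$$\int_{v/c}^{u_0}H\big(u^{\boldsymbol\kappa},(v/u)^{2/d}\big)\,du,\qquad H=a_0\int_\Omega A(z,\omega)\,\Lambda\,d\omega, \tag{5}$$
where $H$ is smooth. After the substitutions $u=u_0u'$ and $v=cu_0v'$, Lemma 3.1.2 applies with $\sigma=2/d$.

*Step 3: The far tail.* We claim that $\{u(x)<v/c\}$ contributes $vQ(v^{\boldsymbol\kappa})$, where
$$Q(z)=\int_{\{u(y)<1/c\}}f^z(y)\,\Lambda\,dy$$
and $\Lambda$ is evaluated for the ball $B$ about $y$ of $f^z$-mass one. We also claim that $Q$ is $C^\infty$ near $0$. The radius of $B$ is unbounded as $y$ varies, so we need estimates that are uniform in $y$.

The set $\{u\le t\}$ has $w$-mass $a_1t$ for a constant $a_1$. If $t\ge2u(y)$, the largest ball about $y$ inside $\{u\le t\}$ contains the corresponding ball about $T_{t/2}\omega(y)$, to which it is tangent. By scaling, the latter has $w$-mass $a_2t$ for a constant $a_2>0$.

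Choose $a>0$ with $2a\le A(0,\cdot)\le1/(2a)$, and then $M\ge2/c$ with $aa_2M>1$. For all sufficiently small $z$ we have $aw\le f^z\le w/a$ on $\{u\le M\}$. Consequently $B$ exists and lies in $\{u<M\}$. For small $v$, its image under $T_v$ lies in the region where (4) holds, which proves the first claim.

Since $w$ is bounded on $\{u\le M\}$, the radius of $B$ is at least some $\rho_0>0$. Since $B$ has mass one, the maximum of $u$ on $B$ is at least $a/a_1$. This maximum is attained on $\partial B$, at a point of the compact set $\{a/a_1\le u\le M\}$. Integrating over the part of $\partial B$ within distance $\rho_0$ of that point gives
$$\int_{\partial B}f^z\ge a_3>0, \tag{6}$$
uniformly in $y$ and $z$.

On $\{u\le M\}$, every derivative of $g_i^z(y)$ in $(y,z)$ is $O(w(y))$. The integrals of $w$ over $B$ and $\partial B$ are uniformly bounded. For $\partial B$ this is clear if $d=1$. If $d\ge2$, the part of any sphere inside $\{|y|\le R\}$ has area $O(R^{d-1})$, and we sum over dyadic shells.

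Let $N_i(\rho,z)$ be the $g_i^z$-mass of the ball about $y$ of radius $\rho$, so that
$$\partial_\rho N_i=\rho^{d-1}\int_{|\zeta|=1}g_i^z(y+\rho\zeta)\,d\zeta .$$
At the radius of $B$, which is at least $\rho_0$, each derivative of $N_i$ is then bounded uniformly in $y$. By (6) and the implicit function theorem, the solution $\rho$ of $\sum_iN_i=1$ is smooth in $z$, and its derivatives of each positive order are bounded uniformly in $y$. The same holds for
$$\eta^B_i=N_i,\qquad \eta_i^\partial=\partial_\rho N_i\Big/\sum_j\partial_\rho N_j,\qquad \eta_i=g_i^z/f^z.$$
As $w$ is integrable on $\{u<1/c\}$, we may differentiate $Q$ under the integral sign any number of times. Taylor's formula now expands $vQ(v^{\boldsymbol\kappa})$ in the powers $v^{1+\gamma}$, $\gamma\in G$.

*Step 4: The central part.* The remaining part of $S$ is bounded and does not depend on $v$. In (II), Lemma 3.1.1 with parameter $x$ shows that it contributes a smooth function of $v^{2/d}$.

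In (I), we show that it contributes a smooth function of $v\ge0$. For a sufficiently large constant $b$ and small $v$, all the radii are less than $bv$. If $|x-\beta_j|\ge bv$ for every $j$, the ball lies in one smooth piece. Lemma 3.1.1, applied to a smooth extension of that piece, gives an integrand that is smooth in $(x,v^2)$. The limits of integration are affine in $v$, so the integral is smooth in $v$.

Now let $x=\beta_j+vy$ with $0\le y\le b$, and write the radius as $vr$. Let $f_-$ and $f_+$ be smooth extensions of $f$ from the left and right of $\beta_j$, with $f_-=0$ if $j=0$. The ball crosses $\beta_j$ exactly when $y<y_+(v)$, where $\int_0^{2y_+}f_+(\beta_j+v\tau)\,d\tau=1$. The function $y_+$ is smooth in $v$. For $y\le y_+$ and $y\ge y_+$, respectively, $r$ solves
$$\int_{y-r}^0f_-(\beta_j+v\tau)\,d\tau+\int_0^{y+r}f_+(\beta_j+v\tau)\,d\tau=1,\qquad \int_{y-r}^{y+r}f_+(\beta_j+v\tau)\,d\tau=1 .$$
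Both equations are smooth in $(r,y,v)$, and at $v=0$ they are linear in $r$ with positive slope. Hence $r$, $\eta^B$ and $\eta^\partial$ are smooth in $(y,v)$ on each of the two ranges, and the integral over $x$ is $v$ times a smooth function of $v$. The range $-b\le y\le0$, which occurs for $j\ge1$, is symmetric.

*Step 5: Integration in $v$.* We have $\mathbb N\subset\mathcal E$, because $0\in G$. Thus $\Phi$ has a complete expansion with constant term $R_\infty$, in the functions $v^s$ $(s\in\mathcal E)$ and $v^s\log(1/v)$ $(s\in\frac2d\mathbb N\cap(1+G))$. Since $\Phi$ is bounded, the remainder after the terms with $s\le N$ is $O(v^{N'})$ on all of $(0,1)$, for some $N'>N$.

Insert this in (1), and use (2) and its derivative in $s$. By Stirling's series, $EV^s$ has an expansion in $m^{-s-j}$, $j\in\mathbb N_0$, and $EV^s\log(1/V)$ has one in $m^{-s-j}\log m$ and $m^{-s-j}$. The remainder contributes $O(m^{-N'})$. This proves (3). ∎

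Reading off the smallest exponent gives the following.

**Corollary 3.1.4** *Assume (II), with any $\alpha>0$. If $d\ge3$, then $R_m=R_\infty+c_{2/d}\,m^{-2/d}+o(m^{-2/d})$. If $d=2$, then $R_m=R_\infty+c_1'm^{-1}\log m+O(m^{-1})$.*

### 3.2 Support $S=[\beta,\infty)$: the leading term for general tails

In this subsection $k=1$, $C=2$, $f_1,f_2\in C^2[\beta,\infty)$ and $f>0$. Let $F$ be the distribution function of $f$. We now use the tail probability $u=1-F(x)\in(0,1]$ as coordinate, and put
$$x=q(u),\qquad \varphi(u)=\eta_1(q(u)),\qquad h=\varphi(1-\varphi).$$
Thus $R_\infty=2\int_0^1h$. If the test point is at $u$ and its neighbor is at $a$, the error probability exceeds $2h(u)$ by
$$\ell(a,u)=(\varphi(a)-\varphi(u))(1-2\varphi(u))=h(a)-h(u)+(\varphi(a)-\varphi(u))^2. \tag{7}$$
Two consecutive training points $s<t$ divide the interval between them at the point $\mu=\mu(s,t)$ given by $2q(\mu)=q(s)+q(t)$. Define
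$$K(s,t)=\int_s^\mu\ell(s,u)\,du+\int_\mu^t\ell(t,u)\,du,\qquad \Psi(v)=\int_0^{1-v}K(s,s+v)\,ds,$$
$$W_0(t)=\int_0^t\ell(t,u)\,du,\qquad W_1(s)=\int_s^1\ell(s,u)\,du .$$
The training points are uniform in the coordinate $u$, so consecutive pairs have intensity $m(m-1)(1-t+s)^{m-2}$. Adding the two outer intervals, we obtain for $m\ge2$
$$R_m-R_\infty=m(m-1)\int_0^1(1-v)^{m-2}\Psi(v)\,dv+m\int_0^1(1-v)^{m-1}\big(W_0(v)+W_1(1-v)\big)\,dv. \tag{8}$$

**Lemma 3.2.1** *Suppose that $uq''/q'$ is bounded. Put $v=t-s$ and $\chi=|\varphi''|+\varphi'^2+|\varphi'|/u$. There are $u_1,\dots,u_5\in[s,t]$ such that*
$$K(s,t)=\frac{v^3h''(u_1)}{12}-\frac{v^3h'(u_2)\,q''(u_3)}{8\,q'(u_4)}+\varphi'(u_5)^2\,\frac{(\mu-s)^3+(t-\mu)^3}{3}. \tag{9}$$
*Moreover, uniformly in $0<s<t\le1$,*
$$|K(s,t)|\le v\int_s^t|\varphi'|,\qquad K(s,t)=O\Big(v^2\int_s^t\chi\Big). \tag{10}$$

**Proof:** Let $\bar u=(s+t)/2$. By (7), $K=K_1+K_2+K_3$, where
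$$K_1=\frac v2\big(h(s)+h(t)\big)-\int_s^th=\frac12\int_s^t(u-s)(t-u)h''(u)\,du,\qquad K_2=(\bar u-\mu)\big(h(t)-h(s)\big),$$
$$K_3=\int_s^\mu(\varphi(s)-\varphi(u))^2du+\int_\mu^t(\varphi(t)-\varphi(u))^2du.$$
Taylor's formula gives $q(\mu)-q(\bar u)=q''(u_3)v^2/8$, so $\mu-\bar u=q''(u_3)v^2/(8q'(u_4))$. The mean value theorems now give (9).

The first bound in (10) follows from the definition of $K$. For the second, we have $\mu-\bar u=O(v^2/t)$. If $s\ge t/2$, this holds because the values of $q'$ on $[t/2,t]$ are comparable. If $s<t/2$, it follows from $|\mu-\bar u|\le v/2$. Hence $K_2=O(v^2\int_s^t|\varphi'|/u)$. Also $|K_1|\le v^2\int_s^t(|\varphi''|+2\varphi'^2)$, and $K_3\le v^2\int_s^t\varphi'^2$ by the Cauchy–Schwarz inequality. ∎

We shall use the following tail condition.

**(V)** $\varphi'\ne0$ near $0$, $\varphi(0+)\neq\frac12$, and, for some $\xi,\kappa\in[0,\infty)$,
$$\frac{uq''(u)}{q'(u)}\to-1-\xi,\qquad \frac{u\varphi''(u)}{\varphi'(u)}\to\kappa-1\qquad(u\to0).$$

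The first limit reads $(1-F)f'/f^2\to-1-\xi$. It is the von Mises condition of extreme value theory, with index $\xi$ [17]. The second is its analogue for the posterior probability.

For $0\le\kappa<1$, let $M_\xi(s,t)=\big((s^{-\xi}+t^{-\xi})/2\big)^{-1/\xi}$ and define
$$D(\kappa,\xi)=\frac{\sqrt\pi}{2\kappa}\,\Gamma\Big(\kappa+\frac32\Big)\tan\frac{\pi\kappa}2+\Gamma(3+\kappa)\int_0^1\frac{1-z^\kappa}{\kappa}\cdot\frac{\sqrt z-M_\xi(z,1)}{(1-z)^{3+\kappa}}\,dz. \tag{11}$$
Values at $\kappa=0$ or $\xi=0$ are understood as limits. In particular, $M_0(s,t)=\sqrt{st}$, the integral vanishes when $\xi=0$, and $D(0,0)=\pi^2/8$. Since $M_\xi\le M_0$, we always have $D(\kappa,\xi)>0$.

**Theorem 3.2.2** *Let $k=1$, $C=2$, $f_1,f_2\in C^2[\beta,\infty)$ and $f>0$.*

*(a) If $uq''/q'$ is bounded and $\int_0^1(|\varphi''|+|\varphi'|/u)\,du<\infty$, then*
$$m^2(R_m-R_\infty)\to c_2=\frac12\int_0^1\varphi'^2\,du-\frac34\int_0^1\frac{h'q''}{q'}\,du-\frac{h'(1)}2 .$$

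*(b) If (V) holds with $\kappa=1$ and $\int_0^1|\varphi'|/u\,du=\infty$, then*
$$R_m-R_\infty\sim\frac{3(1+\xi)}{4m^2}\int_{1/m}^1\frac{h'(u)}u\,du .$$

*(c) If (V) holds with $0\le\kappa<1$, then*
$$R_m-R_\infty\sim D(\kappa,\xi)\,\frac{h'(1/m)}{m^2}.$$

*Every other case of (V) satisfies the hypotheses of (a).*

**Proof:** We use the uniform convergence theorem, Potter's bounds and Karamata's theorem for regularly varying functions [18, §1.5]. Suppose that $W$ is bounded and $W(v)=(b+o(1))v^aZ(v)$ as $v\to0$, with $a\ge0$ and $Z$ slowly varying. The substitution $v=y/m$ and Potter's bounds give
$$m\int_0^1(1-v)^{m-1}W(v)\,dv=\big(b\,\Gamma(a+1)+o(1)\big)\,m^{-a}Z(1/m). \tag{12}$$
The same holds with $m-1$ in place of $m$ on the left. In all cases,
$$W_1(1-v)=-\tfrac12h'(1)v^2+o(v^2),\qquad |W_0(v)|\le\int_0^vu|\varphi'(u)|\,du. \tag{13}$$

*Part (a).* The hypotheses imply $\varphi'(0+)=0$, so $\chi$ is integrable. By (10), the range $s\le\delta$ contributes $O(v^3\int_0^{\delta+v}\chi)$ to $\Psi(v)$. On $s\ge\delta$, (9) shows that $K(s,s+v)/v^3$ converges uniformly. Letting $v\to0$ and then $\delta\to0$, we get
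$$\frac{\Psi(v)}{v^3}\to\int_0^1\Big(\frac{h''+\varphi'^2}{12}-\frac{h'q''}{8q'}\Big)du .$$
Here $\int_0^1h''=h'(1)$, and $W_0(v)=o(v^2)$. Now (8), (12) and (13) give (a).

*Consequences of (V).* The functions $|q'|$ and $|\varphi'|$ are regularly varying at $0$, with indices $-1-\xi$ and $\kappa-1$. Also
$$u\varphi'(u)=O\big(|\varphi(u)-\varphi(u/2)|\big)\to0 .$$
It follows that
$$h'\sim(1-2\varphi(0+))\varphi',\qquad uh''/h'\to\kappa-1,\qquad \varphi'^2=o(|h'|/u),\qquad \chi=O(|h'|/u).$$
If $\kappa>1$, then $|\varphi'|/u$ is integrable. This proves the last sentence of the theorem.

*Part (b).* Put $Z(v)=\int_v^1h'(u)u^{-1}du$. Then $|Z|$ is slowly varying and tends to infinity, and $h'(v)=o(Z(v))$ [18, Proposition 1.5.9a]. Given $\varepsilon>0$, (9) allows us to choose $b$ large and $\delta$ small so that
$$\Big|\frac{K(s,s+v)}{v^3}-\frac{(1+\xi)h'(s)}{8s}\Big|\le\varepsilon\,\frac{|h'(s)|}{s}\qquad(bv\le s\le\delta).$$
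By (10), the range $s\ge\delta$ contributes $O(v^3)$ to $\Psi(v)$. The range $s\le bv$ contributes at most $v^2\int_0^{(b+1)v}|\varphi'|=O(v^3|h'(v)|)$. Hence $\Psi(v)\sim(1+\xi)v^3Z(v)/8$. By (13), both $W_0(v)$ and $W_1(1-v)$ are $o(v^2Z(v))$. Now (8) and (12) give (b).

*Part (c).* Put $\psi(u)=(u^\kappa-1)/\kappa$, with $\psi=\log$ if $\kappa=0$. The uniform convergence theorem gives $\mu(vs,vt)/v\to M_\xi(s,t)$ and
$$\frac{K(vs,vt)}{v^2h'(v)}\to K_\xi^*(s,t)=\int_s^{M_\xi}(\psi(s)-\psi(u))\,du+\int_{M_\xi}^t(\psi(t)-\psi(u))\,du,$$
locally uniformly in $0<s<t$. We wish to pass to the limit in
$$\frac{\Psi(v)}{v^3h'(v)}=\int_0^{1/v-1}\frac{K(vy,vy+v)}{v^2h'(v)}\,dy .$$
By the first bound in (10) and Potter's bounds, the absolute integral over $y\le\delta<1$ is at most
$$\int_0^2\min(a,\delta)\Big|\frac{\varphi'(va)}{h'(v)}\Big|\,da=O\Big(\int_0^2\min(a,\delta)\,a^{-3/2}da\Big)=O(\sqrt\delta).$$
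By the second bound in (10), the absolute integral over $y\ge b$ is $O\big(\int_{bv}^1\chi/|h'(v)|\big)$. By Karamata's theorem, its upper limit as $v\to0$ is $O(b^{\kappa-1})$. The passage to the limit is therefore justified. Since $K^*_\xi$ is homogeneous of degree $1+\kappa$, the substitution $y=z/(1-z)$ gives
$$\frac{\Psi(v)}{v^3h'(v)}\to\int_0^1\frac{K_\xi^*(z,1)}{(1-z)^{3+\kappa}}\,dz .$$
Furthermore,
$$W_0(v)\sim(1-2\varphi(0+))\int_0^vu\varphi'(u)\,du\sim \frac{v^2h'(v)}{1+\kappa},$$
and $W_1$ is negligible because $|h'(v)|\to\infty$. By (8) and (12),
$$\frac{m^2(R_m-R_\infty)}{h'(1/m)}\to\Gamma(1+\kappa)+\Gamma(3+\kappa)\int_0^1\frac{K_\xi^*(z,1)}{(1-z)^{3+\kappa}}\,dz. \tag{14}$$

It remains to identify (14) with (11). We have
$$K^*_\xi(z,1)-K^*_0(z,1)=\big(\sqrt z-M_\xi(z,1)\big)\frac{1-z^\kappa}{\kappa},$$
so it suffices to treat $\xi=0$. For $0<\kappa<1$,
$$\kappa K_0^*(z,1)=\frac{\kappa}{1+\kappa}(1-z^{1+\kappa})+z^{\kappa+1/2}-z^{1/2},$$
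which is $O((1-z)^3)$ at $z=1$. Its integral against $(1-z)^{b-1}$ is thus analytic in $\operatorname{Re}b>-3$. For $b>0$ this integral equals
$$\frac{\kappa}{1+\kappa}\Big(\frac1b-\mathrm B(2+\kappa,b)\Big)+\mathrm B\big(\kappa+\tfrac32,b\big)-\mathrm B\big(\tfrac32,b\big),$$
where $\mathrm B$ is the beta function.

Continue this identity to $b=-2-\kappa$, where $\mathrm B(2+\kappa,b)=0$, and multiply by $\Gamma(3+\kappa)/\kappa$. The term containing $1/b$ gives $-\Gamma(1+\kappa)$, which cancels the first term of (14). By the reflection formula, the last two terms give
$$-\frac{\pi}{\kappa\sin\pi\kappa}\Big(\frac{\Gamma(\kappa+\frac32)}{\Gamma(-\frac12)}-\frac{\Gamma(\frac32)}{\Gamma(-\frac12-\kappa)}\Big)=\frac{\sqrt\pi}{2\kappa}\,\Gamma\Big(\kappa+\frac32\Big)\frac{1-\cos\pi\kappa}{\sin\pi\kappa}.$$
This is the first term of (11). The case $\kappa=0$ follows by dominated convergence as $\kappa\to0$ in the right side of (14). ∎

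## 4 Results and discussion

The following examples show that the fractional powers and logarithms allowed in (3) do occur. The explicit rates are for $k=1$ and $C=2$.

**Example 4.1: (Exponential and Pareto distributions)** Consider either

- $f_i(x)=\lambda_ie^{-\lambda_ix}$ on $[0,\infty)$, with $\kappa=\lambda_2/\lambda_1-1>0$, $\xi=0$ and $y=e^{-\lambda_1x}$; or
- $f_i(x)=\alpha_i\beta^{\alpha_i}x^{-\alpha_i-1}$ on $[\beta,\infty)$, with $\kappa=\alpha_2/\alpha_1-1>0$, $\xi=1/\alpha_1$ and $y=(x/\beta)^{-\alpha_1}$.

Setting (I) holds with $G=\kappa\mathbb N_0$. The risk therefore has a complete expansion with exponents $1+i\kappa+j$, where $i,j\in\mathbb N_0$. There are no logarithms unless some multiple of $\kappa$ is an odd integer. In both families,
$$u=p_1y+p_2y^{1+\kappa},\qquad 1-\varphi=\frac{(1+\kappa)p_2y^\kappa}{p_1+(1+\kappa)p_2y^\kappa}.$$
By the inverse function theorem, $y/u$ and $\varphi$ are analytic functions of $u^\kappa$ near $0$. Termwise differentiation verifies (V), with $\varphi(0+)=1$ and
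$$h'(u)\sim\kappa(1+\kappa)\,p_2\,p_1^{-1-\kappa}u^{\kappa-1}.$$
Theorems 3.1.3 and 3.2.2 together give
$$R_m-R_\infty=\begin{cases}\kappa(1+\kappa)\,p_2\,D(\kappa,\xi)\,(p_1m)^{-1-\kappa}+O(m^{-1-2\kappa}+m^{-2}\log m),&\kappa<1,\\[4pt] \dfrac{3(1+\xi)\,p_2}{2p_1^2}\,\dfrac{\log m}{m^2}+O(m^{-2}),&\kappa=1,\\[8pt] c_2m^{-2}+o(m^{-2}),&\kappa>1.\end{cases}$$
For instance, equally likely exponential classes with rates $2$ and $3$ satisfy
$$R_m=R_\infty+\tfrac34\sqrt{2\pi}\;m^{-3/2}+O(m^{-2}\log m).$$
Thus Cover's rate $m^{-2}$ fails in both families exactly when $\kappa\le1$, while the term of order $1/m$ in the bounds of [13] is absent from the true risk for every $\kappa>0$.

Pareto classes with different scales also satisfy (I), with a break point at the larger scale. Hence (3) covers all the examples of [13], for every fixed $k$.

**Example 4.2: (Gamma distributions)** Let $f_1(x)=e^{-x}$ and $f_2(x)=xe^{-x}$ on $[0,\infty)$. Then $\eta_1=p_1/(p_1+p_2x)$ and $u=(1+p_2x)e^{-x}\sim f(x)$ as $x\to\infty$. Therefore
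$$\frac{uq''}{q'}=\frac{uf'}{f^2}\to-1,\qquad \frac{u\varphi''}{\varphi'}=\frac uf\Big(\frac{f'}f-\frac{\eta_1''}{\eta_1'}\Big)\to-1 .$$
So (V) holds with $\xi=\kappa=0$ and $\varphi(0+)=0$, and $h'(u)\sim p_1/(p_2u\log^2u)$. Theorem 3.2.2(c) gives
$$R_m-R_\infty\sim\frac{\pi^2p_1}{8p_2}\cdot\frac1{m\log^2m}.$$
These densities are restrictions of entire functions, yet the risk has no expansion of the form (3). Some tail condition is therefore necessary in Theorem 3.1.3.

**Example 4.3: (Student distributions)** A Student density in $\mathbb R^d$ with $\nu$ degrees of freedom equals $|x|^{-d-\nu}$ times a positive smooth function of $(1/|x|,x/|x|)$. Student classes with arbitrary locations, nonsingular scatter matrices and degrees of freedom $\nu_i$ thus satisfy (II). One takes $\alpha=\min_i\nu_i$, and for the $\kappa_j$ one takes $1/\alpha$ and the positive numbers among $\nu_i/\alpha-1$.

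For $d=2$ we can compute $c_1'$ for any distribution satisfying (II). Let $\omega$ be the polar angle, and put $a(\omega)=A(0,\omega)$ and $b(\omega)=A_1(0,\omega)/a(\omega)$. We have
$$\Lambda=2\eta_1(1-\eta_1)+(1-2\eta_1)(\eta_1^\partial-\eta_1),$$
and, on a small circle of radius $\rho$,
$$\eta_1^\partial-\eta_1=\rho^2\Big(\frac{\Delta\eta_1}4+\frac{\nabla\eta_1\cdot\nabla f}{2f}\Big)+O(\rho^4).$$
Apply this to $g_i^0$ on the unit circle, where a disc of mass $t$ has $\rho^2=t/(\pi a)+O(t^2)$. Lemma 3.1.2, formula (5) and an integration by parts give
$$c_1'=\frac1{2\pi\alpha}\int_0^{2\pi}\Big(b'^2+(1-2b)\,b'\,\frac{a'}a\Big)d\omega .$$
For example, let $f$ be a centered isotropic Student density with $\alpha$ degrees of freedom, and let $\eta_1(x)=\frac12\big(1+x_1/\sqrt{1+|x|^2}\big)$. Then $a$ is constant and $b=(1+\cos\omega)/2$, so
$$R_m=R_\infty+\frac{\log m}{8\alpha m}+O(m^{-1}).$$

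## 5 Conclusions

In settings (I) and (II), the risk of the $k$ nearest neighbor rule has a complete expansion for every fixed $k$ and any number of classes. Its exponents come from two sources: the local powers $2j/d$, and the tail powers $1+\gamma$. Logarithms can arise only when the two families meet.

For $k=1$ and two classes on a half-line, Theorem 3.2.2 gives the leading term under condition (V), or the limit of $m^2(R_m-R_\infty)$ when the difference is $O(m^{-2})$. This determines the behavior of the risk for exponential classes and for Pareto classes of common scale. The results are asymptotic for a fixed distribution, and they do not cover light tails in dimension $d\ge2$.
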